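# The Gap Between TD(0) and Target Networks Cannot Be Bridged

Claude

*Autonomous unpublished manuscript*

## Abstract

Target Networks converge on problems where TD(0) diverges, but they also diverge on problems where TD(0) converges. Functional Regularization was proposed as a way to stabilize training without this harm. We show that the harm is unavoidable. We study linear value estimation and all algorithms built from semi-gradients, with any number of lagged networks, any optimizer, and adaptive or random hyperparameters. Under mild regularity conditions, we determine exactly which classes of problems such an algorithm can solve at a dimension-free rate while keeping either classical guarantee. If it converges whenever TD(0) does, it solves nothing that TD(0) gradients alone cannot solve. If it converges whenever the features are Bellman-complete, it solves nothing that fitted iteration with prescribed coefficients cannot solve. No algorithm keeps both guarantees. We then give an explicit circle of problems with six features, half solved by TD(0) and half by a Target Network. Any linear scheme that contracts the error on one half expands it at least as fast on the other. On mixtures of these problems with $p$ features, every semi-gradient algorithm needs $\Omega(p)$ Bellman backups, whereas gradient TD needs a number independent of $p$.

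## 1 Introduction

Value-based Reinforcement Learning regresses a network onto targets computed from its own predictions. With off-policy data, this can diverge. The usual remedy is a *Target Network* (TN), a lagged copy of the network that supplies the targets (Mnih et al., 2015). Its benefit is clearest when the features are Bellman-complete. A slowly updated TN then imitates value iteration and converges, although Temporal Difference learning, TD(0), may not.

Piché et al. (2023) observed that the remedy has a cost: a TN can diverge where TD(0) converges. They argued that a regularizer should never do this, and proposed *Functional Regularization* (FR), a convex penalty of weight $\kappa$ on the distance to the lagged network's outputs. They proved that FR inherits the convergence of TD(0) when $\kappa$ is small enough for the problem at hand. This leaves the central question open. **Is there any method that has the stabilizing power of a TN and does no harm?**

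Earlier comparisons treat one update rule at a time. We answer the question for all of them at once, and the answer is no. The reason is that TD(0) converges on a family of matrices that is closed under similarity. By the maximum principle, an algorithm that succeeds on this whole family cannot profit from the feature covariance. That covariance is the only extra information a lagged network provides.

**Contributions:**

1. We characterize the robust classes of problems that can be solved while keeping the guarantee of TD(0), and those that can be solved while keeping the guarantee of TNs. In the first case, lagged networks add no stability.
   **Evidence:** Theorem 3.6 and its proof in Appendix A.4.
2. The two guarantees are incompatible at every discount factor.
   **Evidence:** Corollary 3.7.
3. The conflict appears with six features whose covariance has condition number 2. It gives a conservation law for linear schemes and an $\Omega(p)$ lower bound for adaptive, randomized algorithms.
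   **Evidence:** Theorems 4.2 and 4.3, proved in Appendix A.5.

## 2 Background

**Preliminaries.** Fix a finite Markov Decision Process (MDP), a policy $\pi$ and a discount factor $\gamma\in(0,1)$. The value function satisfies $Q^\pi=R+\gamma PQ^\pi$, where $P$ is the transition matrix on state-action pairs. The positive diagonal matrix $D$ holds the sampling distribution. Norms are Euclidean or spectral, and $\rho$ is the spectral radius.

**Linear Function Approximation.** Let $Q_w=\Phi w$ with $w\in\mathbb R^p$, and put
$$\Sigma=\Phi^\top D\Phi,\qquad A=\Phi^\top D(I-\gamma P)\Phi,\qquad b=\Phi^\top DR .$$
The goal is the TD solution $w^*=A^{-1}b$. The features are *Bellman-complete* if their span contains $R$ and is invariant under $P$. With lagged weights $\bar w$, the three semi-gradients are
$$
\begin{aligned}
\text{TD(0):}\quad& Aw-b,\\
\text{TN:}\quad& A\bar w-b+\Sigma(w-\bar w),\\
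\text{FR:}\quad& Aw-b+\kappa\Sigma(w-\bar w).
\end{aligned}\tag{1}
$$
Each method takes steps of size $\eta$. TN and FR set $\bar w\leftarrow w$ every $T$ steps.

**Problems.** A *problem* is a pair $X=(\Sigma,A)$ of real matrices with $\Sigma\succ0$ and $A$ invertible. Two classes of problems matter most:
$$\mathcal S=\{X:\text{every eigenvalue of }A\text{ has positive real part}\},\qquad \mathcal C_\gamma=\{X:\rho(I-\Sigma^{-1}A)<\gamma\}.$$
TD(0) with a small step converges exactly on $\mathcal S$. The next lemma, proved in Appendix A.2, lets us work with matrices.

**Lemma 2.1 (Realization).** *Every problem, with any solution $w^*$, arises from a finite one-action MDP with discount $\gamma$ and $Q^\pi=\Phi w^*$. For problems in $\mathcal C_\gamma$, the features can be taken Bellman-complete.*

**Mixtures.** Take the disjoint union of $m$ MDPs and sample them equally. Place their features in separate coordinates, scaled by $\sqrt m$. The resulting problem is the direct sum of the $m$ problems. Rotating the features conjugates both matrices by one orthogonal matrix. A *mixture* of a set $\mathcal K$ is any rotated finite direct sum of members of $\mathcal K$. Compact sets of problems are understood to have bounded dimension, but their mixtures do not.

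**Complex notation.** We identify a complex matrix $Z_1+iZ_2$ with the real matrix $\begin{pmatrix}Z_1&-Z_2\\Z_2&Z_1\end{pmatrix}$. This preserves sums, products and norms, and adds the complex conjugates to the spectrum. A pair with real $\Sigma$ and complex $A$ therefore denotes a real problem of twice the dimension. If $A$ happens to be real, that problem is $X\oplus X$.

## 3 The Limits of Regularizing with Lagged Networks

### 3.1 Understanding what TN and FR achieve

Over one update period, TN and FR multiply the error $w-w^*$ by
$$E_{\rm TN}=I-\eta\sum_{j=0}^{T-1}(I-\eta\Sigma)^jA,\qquad E_{\rm FR}=I-\eta\sum_{j=0}^{T-1}(I-\eta A-\eta\kappa\Sigma)^jA .\tag{2}$$
More generally, a *cycle* is an expression $E(\Sigma,A)=I-N(\Sigma,A)A$, where $N$ is a real polynomial in two noncommuting variables. A cycle converges on $X$ if $\rho(E(X))<1$.

**Proposition 3.1 (Convergence with tuning).** *Let $\mathcal K$ be a compact set of problems. One choice of hyperparameters gives convergence on all of $\mathcal K$ for:*

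1. *TD(0), if $\mathcal K\subset\mathcal S$;*
2. *TN, if $\mathcal K\subset\mathcal C_\gamma$;*
3. *FR with large $\kappa$, if every eigenvalue of $\Sigma^{-1}A$ has positive real part on $\mathcal K$, and in particular if $\mathcal K\subset\mathcal C_\gamma$.*

*If $A+A^\top\succ0$ on $\mathcal K$, any $\kappa>0$ can be used in part 3.*

Parts 1 and 2 are standard. Part 3 shows that FR reaches both classes: small $\kappa$ handles $\mathcal S$, and large $\kappa$ handles $\mathcal C_\gamma$. The last sentence covers every TD-stable problem with one feature, which is the case plotted by Piché et al. With more features, no fixed setting is harmless.

**Proposition 3.2 (A harmless cycle ignores the covariance).** *Let $\Omega\subset\mathbb C\setminus\{0\}$ be an open disc centered on the real axis. Suppose a cycle satisfies $\rho(E(X))\le1$ whenever $I\preceq\Sigma\preceq2I$ and the eigenvalues of $A$ lie in $\Omega$. Then $E(\Sigma,A)$ and $E(I,A)$ have the same eigenvalues for every problem.*

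*Consequently, for all fixed $\eta,\kappa>0$ and $T\ge2$, each of TN and FR diverges on some problem where TD(0) converges with the same step.*

Replacing $\Sigma$ by $I$ turns FR into the weight-space penalty $\frac\kappa2\|w-\bar w\|^2$. That penalty is harmless for every $\kappa$ and $T$. Appendix A.3 proves this along with both propositions.

### 3.2 Introducing semi-gradient algorithms

Proposition 3.2 concerns one fixed update rule. A better method might use several lagged networks, change $\kappa$ during training, or detect divergence and react. The following model allows all of this.

**Definition 3.3.** A *semi-gradient algorithm* receives $b$ and makes queries. A query is a vector $w$, and its answer is the pair $(\Sigma w,Aw)$. The queries and the output $\hat w$ may depend arbitrarily on earlier answers and on internal randomness.

Each gradient in (1) costs one new query. The model thus contains the batch versions of TN, FR, Polyak averaging, momentum, Adam, Anderson acceleration, projections and restarts.

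**Definition 3.4.** A class $\mathcal U$ of problems is *solvable* if the following holds for every compact $\mathcal K\subset\mathcal U$. There are an integer $k$ and an algorithm with $k$ queries such that
$$\mathbb E\|\hat w-w^*\|^2\le\tfrac14\|w^*\|^2\tag{3}$$
for every mixture of $\mathcal K$ and every $w^*$.

The algorithm may be tailored to $\mathcal K$, and $k$ may be arbitrarily large. We ask only that $k$ not grow with the number of parts in the environment. A cycle that converges on $\mathcal K$ meets this requirement after enough repetitions (Lemma A.1), since it acts on each part separately. Hence $\mathcal S$ and $\mathcal C_\gamma$ are both solvable.

**Definition 3.5.** A class $\mathcal U$ is *robust* if:

1. it is open in each dimension;
2. $X\in\mathcal U$ implies $X\oplus X\in\mathcal U$ and $X\oplus(1,1)\in\mathcal U$, where $(1,1)$ is the scalar problem $\Sigma=A=1$;
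3. for each $\Sigma$, the set $\{A:(\Sigma,A)\in\mathcal U\}$ is connected.

The first two conditions say that the class survives small perturbations, duplication and the addition of a trivial part. The third holds, for example, if the class is closed under lowering the discount to zero, which moves $A$ along a segment to $\Sigma$. The classes $\mathcal S$ and $\mathcal C_\gamma$ are robust, being star-shaped about $A=I$ and $A=\Sigma$ respectively. Their union is robust because both contain $A=\Sigma$.

### 3.3 Stability of all semi-gradient algorithms

A set $\Lambda\subset\mathbb C\setminus\{0\}$ *surrounds the origin* if $0$ lies in a bounded component of the complement of some compact subset of $\Lambda$.

**Theorem 3.6 (Classification).** *Let $\mathcal U$ be a robust class. Suppose either that $\mathcal U\supset\mathcal S$, and put $J=A$, or that $\mathcal U\supset\mathcal C_\gamma$, and put $J=\Sigma^{-1}A$. In each case the following are equivalent.*

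*(a) $\mathcal U$ is solvable.*

*(b) The set of eigenvalues of $J$, over all problems in $\mathcal U$, does not surround the origin.*

*(c) For every compact $\mathcal K\subset\mathcal U$, there is a real polynomial $q$ with $q(0)=1$ and $\|q(J)\|\le\frac14$ on $\mathcal K$.*

*Proof.* See Appendix A.4. ∎

To read (c), factor $q$ into real linear and quadratic factors. When $J=A$, these are one-step and two-step TD(0) updates with prescribed coefficients of either sign. They use neither a TN nor FR. So **whatever can be stabilized without harm can be stabilized with TD(0) gradients alone.**

When $J=\Sigma^{-1}A$, each TD step is replaced by an exact regression onto a frozen target. So once convergence with complete features is required, short update periods and adaptive optimizers add no stability to such fitted iterations.

**Corollary 3.7 (The gap cannot be bridged).** *For every $\gamma\in(0,1)$, the class $\mathcal S\cup\mathcal C_\gamma$ is not solvable.*

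*Proof.* Given a complex $\lambda\ne0$, put $a=2(\lambda+2/\lambda)-4$ and $d=2-a/2$. Take
$$\Sigma=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad A=\begin{pmatrix}a&ad-2\\1&d\end{pmatrix}.$$
The matrix $\Sigma^{-1}A$ has trace 2 and determinant 1, so this problem lies in $\mathcal C_\gamma$. The matrix $A$ has trace $\lambda+2/\lambda$ and determinant 2, so $\lambda$ is an eigenvalue. The eigenvalues of $A$ therefore surround the origin, and Theorem 3.6 applies with $J=A$. ∎

The theorem also identifies an unimprovable guarantee on each side of the gap.

**Corollary 3.8 (Two maximal classes).** *For each choice of $J$, the problems for which $J$ has no negative real eigenvalue form a robust solvable class. No strictly larger robust class is solvable.*

*Proof.* The class satisfies conditions 1 and 2 of Definition 3.5 and is star-shaped about $J=I$. It contains $\mathcal S$ or $\mathcal C_\gamma$, respectively. Its eigenvalues fill $\mathbb C\setminus(-\infty,0]$, which does not surround the origin. A larger class adds an eigenvalue $-r<0$, which completes the circle of radius $r$. ∎

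**Connection to GTD methods.** Gradient TD (Sutton et al., 2008) descends $\|Aw-b\|^2$ and converges at a dimension-free rate on mixtures of any compact set. It escapes Corollary 3.7 by differentiating through the next state, which gives products with $A^\top$. Emphatic TD (Sutton et al., 2016) leaves the model by changing $D$. The corollary shows that lagged networks cannot substitute for such devices.

### 3.4 From value estimation to control

The MDPs of Lemma 2.1 have one action, so Q-learning coincides with value estimation on them. Our impossibility results therefore apply to any control algorithm that reduces to Definition 3.3 in this case.

## 4 A Circle of Problems with Six Features

### 4.1 Set-Up

For $z\in\mathbb C$, define
$$
\begin{aligned}
(\lambda_1,\lambda_2,\lambda_3)&=\Big(\tfrac{z(2-z)}5,\ \tfrac{(2+i)(2+z)}{10},\ \tfrac{2(1+2i)}5\Big),\\
(\mu_1,\mu_2,\mu_3)&=\Big(-\tfrac{z(2+z)}5,\ \tfrac{(2-i)(2-z)}{10},\ \tfrac{1-2i}5\Big).
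\end{aligned}
$$
These will be the eigenvalues of $A$ and of $\Sigma^{-1}A$. They satisfy
$$\lambda_1\lambda_2\lambda_3=2\mu_1\mu_2\mu_3=\frac{iz(4-z^2)}{25}.\tag{4}$$

Let $f(x)=\prod_j(x-\lambda_j)$ and $g(x)=\prod_j(x-\mu_j)$. By (4), $2g-f$ has no constant term. Define $h$, and then $a,r_0,r_1$ by polynomial division:
$$h(x)=\frac{2g(x)-f(x)}x=x^2-h_1x+h_2,\qquad f(x)=(x-a)h(x)-r_1x-r_0 .$$
Set
$$\Sigma=\begin{pmatrix}2&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad A(z)=\begin{pmatrix}a&r_0&r_1\\0&0&1\\1&-h_2&h_1\end{pmatrix}.\tag{5}$$

The entries of $A(z)$ are polynomials in $z$, and its determinant is (4). For $|z|=1$, the pair $X_z=(\Sigma,A(z))$ is a real problem with six features. The matrix $A(0)$ at the center is singular. Fix a unit vector $v\in\ker A(0)$, and give every $X_z$ the solution $w^*=v$.

### 4.2 Results

**Proposition 4.1 (Each half is easy).** *Let $\gamma\ge0.9$ and $|z|=1$. If $\operatorname{Re}z\ge0$, TD(0) with $\eta=\frac12$ has spectral radius at most $0.95$ on $X_z$. If $\operatorname{Re}z\le0$, then $X_z\in\mathcal C_\gamma$.*

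The left half thus has Bellman-complete features, and TN and FR converge on it.

A *linear scheme* starts from zero and has iterates $w_t=N_t(\Sigma,A)b$, where the real polynomials $N_t$ do not depend on the problem. This covers any number of hard or soft lagged copies, momentum, and arbitrary schedules for $\eta$, $\kappa$ and $T$.

**Theorem 4.2 (Conservation law).** *Let $\varepsilon_t(z)=\|w_t-w^*\|$ be the error of a linear scheme on $X_z$, so that $\varepsilon_0=1$. For every $t$,*
$$\int_0^{2\pi}\log\varepsilon_t(e^{i\theta})\,d\theta\ \ge\ 0 .$$
*In particular, for every cycle $E$, the maxima over the two halves of the circle satisfy*
$$\max_{\operatorname{Re}z\ge0}\rho(E(X_z))\cdot\max_{\operatorname{Re}z\le0}\rho(E(X_z))\ \ge\ 1 .$$

A cycle that converges with factor $r<1$ on the complete problems therefore diverges with factor at least $1/r$ on a problem that TD(0) solves.

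An adaptive algorithm can run TD(0) and a TN side by side and keep the better result. This fails once both kinds of problem occur in one environment.

**Theorem 4.3 (Mixtures need linearly many backups).** *Let $p$ be a multiple of 6. For every semi-gradient algorithm with $k$ queries, there is a mixture of the problems $X_z$, with $p$ features and $\|w^*\|=1$, on which*
$$\mathbb E\|\hat w-w^*\|^2\ \ge\ 1-\frac{180(k+1)}p .$$
*This holds even if $\Sigma$ is known, so that only products with $A$ are counted.*

The order is optimal, since $p$ queries reveal $A$. The condition number of $A$ is bounded by an absolute constant on these mixtures, so gradient TD reaches error $\epsilon$ in $O(\log(1/\epsilon))$ steps.

The bound does not depend on the losses being quadratic.

**Corollary 4.4 (Arbitrary losses).** *Consider algorithms that see the current features and the reward of unlimited transitions, but see the next states only through the outputs of $k$ adaptively chosen networks $Q_{w_1},\dots,Q_{w_k}$. The bound of Theorem 4.3 holds for them, on a continuous-state MDP with the same $\Sigma$, $A$ and $b$.*

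This includes Huber losses, clipped targets, ensembles, and every penalty on network outputs that stops the gradient at the next state.

## 5 Related work

Piché et al. (2023) posed the requirement studied here. Wu, Greenwald and Parr (2025) view TD and fitted iteration as two preconditionings of one linear system, and show that neither convergence condition implies the other. These are the closest results. They compare particular methods and leave open whether a third could cover both.

Zhang et al. (2021), Fellows et al. (2023), Che et al. (2024) and Lee (2026) give conditions under which TNs stabilize learning. Asadi et al. (2022) add a weight-space penalty to a TN. Li, Lan and Pananjady (2021) prove an on-policy oracle lower bound in terms of the horizon. Perdomo et al. (2023) characterize when linear estimators succeed statistically. Our hard problems are well conditioned, so their difficulty is purely algorithmic.

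Dereziński, Epperly and Meyer (2026) show that solving an orthogonal linear system without the transpose takes linearly many products. This already rules out a semi-gradient algorithm for *all* problems. Read as problems with $\Sigma=I$, however, their instances contain parts on which both TD(0) and TN diverge. Theorem 4.3 reuses their Haar-matrix argument. The new step is the embedding (5), in which every part is stable under one of the two methods.

Several other tools are classical:

- The equivalence of (b) and (c) in Theorem 3.6 is standard for polynomial iterations (Driscoll et al., 1998). The new implication is from (a) to (b).
- Reducing general algorithms to Krylov methods follows Nemirovski and Yudin (1983) and Chewi et al. (2024).
- Part 2 of Appendix A.4 adapts Hartogs' extension argument.
- Proposition 3.2 uses a Liouville argument familiar from spectral theory (Aupetit, 1991).
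- Theorem 4.2 is analogous to the sensitivity integral of Bode (1945).

## 6 Limitations

1. The analysis is for linear features and, apart from Corollary 4.4, exact expected gradients. It says nothing about methods that change the features, such as normalization layers.
2. The results are worst-case and off-policy. They do not measure how often the conflict occurs in practice.
3. For adaptive algorithms, the obstruction requires mixtures. For linear schemes, it occurs on individual problems with six features.
4. In Corollary 4.4, the next states are not covered by the sampling distribution. In all other results, $D$ has full support.

## 7 Conclusion

That Target Networks can destabilize TD(0) is the price of their convergence with complete features, and every semi-gradient method must pay it. Functional Regularization can be tuned to either side of the gap. No choice of regularizer, schedule or optimizer covers both sides at a dimension-free rate. A method with both guarantees needs information that lagged networks do not supply, such as the gradient through the next state.

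## A Proofs

### A.1 Supporting lemmas

**Lemma A.1.** *If $\rho(M)<r$ on a compact set of matrices, there is a constant $C$ with $\|M^t\|\le Cr^t$ on that set for all $t$.*

*Proof.* Write $M^t=\frac1{2\pi i}\oint_{|x|=r}x^t(xI-M)^{-1}dx$. The resolvent is bounded by compactness. ∎

**Lemma A.2.** *Let $\Gamma\subset\mathbb C$ be compact, and let $x_0$ lie in the unbounded component of its complement. For every $\epsilon>0$, some polynomial equals 1 at $x_0$ and has modulus at most $\epsilon$ on $\Gamma$.*

*Proof.* Runge's theorem states that a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set. Apply it to $\Gamma$ with its holes filled in, together with $x_0$. Use the function that is 1 near $x_0$ and 0 near the rest, and normalize the approximant. ∎

### A.2 Proof of Lemma 2.1

Put $B=\gamma^{-1}(I-\Sigma^{-1}A)$. It suffices to arrange $\Phi^\top D\Phi=\Sigma$ and $\Phi^\top DP\Phi=\Sigma B$. The reward $R=(I-\gamma P)\Phi w^*$ then gives $Q^\pi=\Phi w^*$ and $b=Aw^*$.

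*General problems.* Let $d=1/(4p)$. For each $i\le p$, create a state with feature $x_i=\epsilon e_i$ and weight $d$. It moves to a state with feature $y_i=(\Sigma B)^\top e_i/(d\epsilon)$ and weight $d'$. Choose $\epsilon$, and then $d'\le d$, so small that
$$\Sigma-d\sum_ix_ix_i^\top-d'\sum_iy_iy_i^\top\succ0 .$$
Write this matrix as $d\sum_{i\le p}u_iu_i^\top$, and add states with features $u_i$ and weight $d$. The states $y_i$ and $u_i$ move to an absorbing state with feature zero, which takes the remaining weight. The covariance is $\Sigma$, and $\Phi^\top DP\Phi=d\sum_ix_iy_i^\top=\Sigma B$.

*Problems in $\mathcal C_\gamma$.* Here $\rho(B)<1$. Choose $L\ge1$ with $\|(B^\top)^Le_i\|_1\le1$ for all $i$, and let
$$F=\{\pm M(B^\top)^te_i:0\le t<L,\ i\le p\}.$$
The convex hull of $F$ contains the $\ell_1$ ball of radius $M$, so it contains $B^\top F$. Take $M$ so large that it also contains $B^\top u$ whenever $\|u\|^2\le2p\|\Sigma\|$.

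Create one state for each $x\in F$, with feature $x$ and weight $d'$. Take $d'$ so small that $d=(1-d'|F|)/p\ge1/(2p)$ and $\Sigma-d'\sum_{x\in F}xx^\top\succ0$. Write the latter matrix as $d\sum_{i\le p}u_iu_i^\top$, and add states with features $u_i$ and weight $d$. These satisfy $\|u_i\|^2\le2p\|\Sigma\|$.

Every state, with feature $x$ say, can now move to a random state of $F$ whose mean feature is $B^\top x$. Then $P\Phi=\Phi B$ and $R=\Phi(I-\gamma B)w^*$. This gives both the required matrices and completeness. ∎

### A.3 Proofs of Propositions 3.1 and 3.2

**Proposition 3.1.** In part 1, the eigenvalues of $A$ lie in a compact subset of the open right half-plane, so a small $\eta$ works.

In part 2, take $\eta<1/\max_{\mathcal K}\|\Sigma\|$. As $T\to\infty$, $E_{\rm TN}\to I-\Sigma^{-1}A$ uniformly on $\mathcal K$. The claim follows by continuity of $\rho$.

In part 3, choose $\kappa>0$ so that $A+\kappa\Sigma$ has positive definite symmetric part on $\mathcal K$. For small $\eta$ we have $\|I-\eta(A+\kappa\Sigma)\|<1$ on $\mathcal K$. Then $E_{\rm FR}\to\kappa(\kappa I+\Sigma^{-1}A)^{-1}$ uniformly. The limit has eigenvalues $\kappa/(\kappa+\mu)$ with $\operatorname{Re}\mu>0$, and these have modulus below 1.

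If $A+A^\top\succ0$, every $\kappa>0$ is admissible. Moreover, $Au=\mu\Sigma u$ gives $\operatorname{Re}\mu=\operatorname{Re}(u^*Au)/u^*\Sigma u>0$. ∎

**Proposition 3.2.** Fix a diagonal $\Sigma$ with entries $\sigma_j\in[1,2]$, a complex $A$ with eigenvalues in $\Omega$, and a complex matrix $Y$. The coefficients of the characteristic polynomial of $E(\Sigma,e^{tY}Ae^{-tY})$ are entire functions of $t$. They are bounded by hypothesis, so they are constant.

Every invertible complex $S$ has the form $e^Y$. Hence $E(\Sigma,SAS^{-1})$ and $E(\Sigma,A)$ have the same characteristic polynomial. For fixed $S$, this is a polynomial identity valid on an open set. It therefore holds for all diagonal $\Sigma$ and all $A$, including singular $A$.

Apply it in dimension two, with $A=\operatorname{diag}(\lambda,0)$ and $S$ the swap of coordinates. Since $E(\sigma,0)=1$, comparing traces gives $E(\sigma_1,\lambda)=E(\sigma_2,\lambda)$. The scalar cycle is thus independent of $\sigma$.

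For a general problem, diagonalize $\Sigma$ orthogonally and choose $S$ to make $SAS^{-1}$ triangular. The eigenvalues of $E(\Sigma,A)$ are then $E(\sigma_j,\lambda_j)=E(1,\lambda_j)$, which are those of $E(I,A)$.

Finally, both scalar cycles in (2) have degree $T-1\ge1$ in $\sigma$. They must violate the hypothesis for $\Omega=\{\lambda:|1-\eta\lambda|<1\}$. ∎

**The weight-space penalty.** Suppose TD(0) converges with step $\eta_0$, and take $\eta=\eta_0/(1+\eta_0\kappa)$. One penalized step updates the error by
$$x\leftarrow(1-\eta\kappa)(I-\eta_0A)x+\eta\kappa\bar x,\qquad 0\le\eta\kappa<1 .$$
The cycle is a polynomial in $A$. At an eigenvalue of $A$, start the scalar recursion from $x=\bar x=1$. Every later iterate has modulus below 1, so the cycle converges.

### A.4 Proof of Theorem 3.6

Write $J=G^{-1}A$, with $G=I$ or $G=\Sigma$. In both cases,
$$\mathcal U\text{ contains every problem with }\rho(I-J)<\gamma.\tag{6}$$
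Let $\Lambda$ be the set of eigenvalues in (b).

#### Part 1: Adaptivity and randomness do not help

*Claim. If an algorithm with $k$ queries satisfies (3) on all mixtures of a compact set $\mathcal K$, then some cycle satisfies $\|E(X)\|\le\frac12$ on $\mathcal K$.*

Let
$$\beta=\min_{\deg N\le k}\ \max_{X\in\mathcal K,\ \|u\|=1}\|u-N(X)Au\|^2 .$$
The minimum is attained, because $\sqrt\beta$ is the distance to a finite-dimensional subspace of a normed space. We must show that $\beta\le\frac14$.

The objective is convex in $N$ and continuous on the compact set of pairs $(X,u)$. By the minimax theorem, some probability measure $\nu$ on these pairs gives it mean at least $\beta$ for every $N$. This mean depends on finitely many moments of $\nu$. By Carathéodory's theorem, we may take $\nu$ to have finitely many atoms $(X_i,u_i)$, with masses $\nu_i$.

Let $X_0=(\Sigma_0,A_0)=\bigoplus_iX_i$, of dimension $n$. Put $w_0=(\sqrt{\nu_i}\,u_i)_i$ and $b_0=A_0w_0$. Then $\|w_0\|=1$ and
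$$\|w_0-N(X_0)b_0\|^2\ge\beta\qquad\text{whenever }\deg N\le k.\tag{7}$$

Take $m>n(k+1)$ copies of $X_0$. View vectors as $n\times m$ matrices with the Frobenius norm, on which $\Sigma_0$ and $A_0$ act from the left. Choose the solution $w_0e_1^\top$. Rotate this problem by a Haar-distributed orthogonal matrix $U$, and run the algorithm on the result.

Let $Z_1,\dots,Z_{k+1}$ be independent standard Gaussian $n\times m$ matrices, and let $W\subset\mathbb R^m$ be the span of their rows. Define the subspaces
$$H_j=\{N(X_0)b_0e_1^\top+M:\ \deg N\le j,\ \text{the rows of }M\text{ lie in }W\}.$$
Both $\Sigma_0$ and $A_0$ map $H_j$ into $H_{j+1}$.

Given its restriction to a subspace $L$, a Haar matrix maps $L^\perp$ onto $(UL)^\perp$ by a uniformly random isometry. We can therefore generate $U$ as the algorithm runs. Start with $L=\operatorname{span}(b_0e_1^\top)$ and a uniformly random image. Handle the $j$-th query $w$ as follows.

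1. If $w\notin UL$, normalize its component orthogonal to $UL$. Let $U^\top$ send this vector to the normalized projection of $Z_j$ onto $L^\perp$, and add that projection to $L$. Now $U^\top w$ is determined.
2. Add $\Sigma_0U^\top w$ and $A_0U^\top w$ to $L$. Draw the images of any new directions with independent randomness. Now the answer is determined.

By induction, $L\subset H_j$ after $j$ queries. Treating the output as one last, unanswered query gives $U^\top\hat w\in H_k$.

Let $\Pi$ be the orthogonal projection onto $W^\perp$. For some $N$ of degree at most $k$,
$$(U^\top\hat w-w_0e_1^\top)\Pi=(N(X_0)b_0-w_0)\,e_1^\top\Pi .$$
By (7), the squared error is at least $\beta\|\Pi e_1\|^2$. Since $W$ is a uniformly random subspace of dimension $n(k+1)$,
$$\tfrac14\ \ge\ \mathbb E\|\hat w-w^*\|^2\ \ge\ \beta\Big(1-\frac{n(k+1)}m\Big).$$
Letting $m\to\infty$ proves the claim.

#### Part 2: Removing the covariance

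*Claim. For each $\lambda_0\in\Lambda$, there are $\delta>0$ and a compact $\mathcal L\subset\mathcal U$ such that every cycle satisfies*
$$|E(1,\lambda)|\le\max_{X\in\mathcal L}\|E(X)\|\qquad\text{whenever }|\lambda-\lambda_0|\le\delta.\tag{8}$$

Choose $(\Sigma,A)\in\mathcal U$ and a nonzero $u\in\mathbb C^p$ with $G^{-1}Au=\lambda_0u$. By (6), $(\Sigma,G)\in\mathcal U$. By robustness, there is a path $A(\tau)$, $0\le\tau\le1$, from $G$ to $A$ with $(\Sigma,A(\tau))\in\mathcal U$. By openness and the Weierstrass theorem, we may take the path to be polynomial in $\tau$.

Append a trivial coordinate:
$$\Sigma'=\Sigma\oplus1,\qquad G'=G\oplus1,\qquad J(\tau)=\big(G^{-1}A(\tau)\big)\oplus1 .$$
Choose a complex matrix $Y$ such that $\exp(Y)$ maps $(u,0)$ to the last basis vector $e_{p+1}$. For complex $\tau,t,\zeta$, define
$$X(\tau,t,\zeta)=\Big(\Sigma',\ G'\big[\exp(tY)J(\tau)\exp(-tY)+\zeta I\big]\Big).$$

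Let $V$ be the rectangle $0\le\operatorname{Re}\tau\le1+\delta$, $|\operatorname{Im}\tau|\le\delta$. For small enough $\delta$ and all $|\zeta|\le\delta$, we have $X(\tau,t,\zeta)\in\mathcal U$ in each of two situations.

- **$\tau\in V$ and $|t|\le\delta$.** For real $\tau\in[0,1]$ and $t=\zeta=0$, the problem consists of two copies of $(\Sigma,A(\tau))\oplus(1,1)$. It lies in $\mathcal U$ by robustness. Openness and compactness give a uniform neighborhood.
- **$\tau$ lies on the left side of $V$, and $t$ is arbitrary.** Here $|\tau|\le\delta$ and $J(0)=I$, so the eigenvalues of $J(\tau)+\zeta I$ are within $\gamma$ of 1. Conjugation does not move them, so (6) applies.

The other three sides of $V$ form an arc that does not contain 1. By Lemma A.2, there is a polynomial $t(\tau)$ with $t(1)=1$ and $|t(\tau)|\le\delta$ on this arc. Hence
$$\mathcal L=\{X(\tau,t(\tau),\zeta):\tau\in\partial V,\ |\zeta|\le\delta\}$$
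is a compact subset of $\mathcal U$.

Fix a cycle $E$ and $|\zeta|\le\delta$. The function
$$\psi(\tau)=e_{p+1}^\top E\big(X(\tau,t(\tau),\zeta)\big)e_{p+1}$$
is entire. At $\tau=1$, the vector $e_{p+1}$ is an eigenvector of both matrices of the problem, with eigenvalues $1$ and $\lambda_0+\zeta$. Thus $\psi(1)=E(1,\lambda_0+\zeta)$. The maximum principle on $V$ gives (8).

#### All together

**(a) implies (b).** Let $\Gamma\subset\Lambda$ be compact. Cover it by finitely many discs from Part 2, and let $\mathcal K$ be the union of their sets $\mathcal L$. Part 1 gives a cycle with norm at most $\frac12$ on $\mathcal K$. By (8), the polynomial $q(\lambda)=E(1,\lambda)$ has modulus at most $\frac12$ on $\Gamma$, while $q(0)=1$. By the maximum principle, 0 cannot lie in a bounded component of the complement of $\Gamma$.

**(b) implies (c).** The eigenvalues of $J$ over $\mathcal K$ form a compact set $\Gamma\subset\Lambda$, symmetric about the real axis. Lemma A.2 gives $q$ with $q(0)=1$ and $|q|\le\frac12$ on $\Gamma$. Replacing $q$ by $\frac12\big(q(\lambda)+\overline{q(\bar\lambda)}\big)$ makes its coefficients real and preserves both properties. By Lemma A.1, a power of $q$ satisfies (c).

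**(c) implies (a).** If $J=A$, then $q(A)=I-N(A)A$ is a cycle. The output $\hat w=N(A)b$ satisfies (3), because direct sums and rotations preserve the bound on $\|q(A)\|$.

If $J=\Sigma^{-1}A$, replace $\Sigma^{-1}$ in $q(J)$ by $\eta\sum_{j<T}(I-\eta\Sigma)^j$. For small $\eta$ and large $T$, this gives a cycle of norm at most $\frac12$ on $\mathcal K$, and we conclude in the same way. ∎

### A.5 Proofs for Section 4

**Proposition 4.1.** Expanding along the first column of (5) gives
$$\det(xI-A)=(x-a)h-r_1x-r_0=f,\qquad \det(x\Sigma-A)=f+xh=2g .$$
So the $\lambda_j$ are the eigenvalues of $A(z)$, and the $\mu_j$ are those of $\Sigma^{-1}A(z)$.

Let $|z|=1$ and $c=\operatorname{Re}z\in[0,1]$. Then
$$|1-\lambda_1|^2=\frac{|5-2z+z^2|^2}{25}=\frac{20-24c+20c^2}{25}\le\frac45 .$$
Since $\mu_1(z)=\lambda_1(-z)$, the same bound holds for $|1-\mu_1|^2$ when $\operatorname{Re}z\le0$. On the whole circle,
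$$|1-\lambda_2|,\ |1-\mu_2|\le\frac{\sqrt{10}}5+\frac{\sqrt5}{10}<0.86,\qquad |1-\lambda_3/2|^2=|1-\mu_3|^2=\frac45 .$$
As $\sqrt{4/5}<0.9$, we get $\rho(I-A/2)\le0.95$ on the right half and $\rho(I-\Sigma^{-1}A)<0.9$ on the left half. ∎

**Theorem 4.2.** The function
$$\psi(z)=v^*\big(v-N_t(\Sigma,A(z))A(z)v\big)$$
is a polynomial in $z$. It satisfies $|\psi(z)|\le\varepsilon_t(z)$ on the unit circle, and $\psi(0)=1$ because $A(0)v=0$. Jensen's formula gives
$$\int_0^{2\pi}\log|\psi(e^{i\theta})|\,d\theta\ge2\pi\log|\psi(0)|=0,$$
which proves the first statement.

The two halves have equal length, so the product of the two maxima of $\varepsilon_t$ is at least 1. Apply this to $t$ repetitions of a cycle, and let $\rho_+$ and $\rho_-$ be its two maximal spectral radii. For each $\epsilon>0$, Lemma A.1 gives a constant $C$ with $1\le C(\rho_++\epsilon)^t(\rho_-+\epsilon)^t$ for all $t$. Hence $\rho_+\rho_-\ge1$. ∎

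**Theorem 4.3.** The coefficients $a$ and $h_1$ have degree at most 2 in $z$. The coefficient $h_2$ and those of $f$ have degree at most 3. Therefore $A(z)=\sum_{j=0}^5A_jz^j$, with $A_0v=0$.

Let $m=p/6$, and let $O$ be a Haar-distributed real orthogonal $m\times m$ matrix. Consider the problem
$$\Big(\Sigma\otimes I,\ \sum_{j=0}^5A_j\otimes O^j\Big),\qquad w^*=v\otimes O^\top e_1 .$$
Diagonalizing $O$ by a unitary matrix shows that this is a mixture of the problems $X_z$, where $z$ runs over the eigenvalues of $O$. Its covariance does not depend on $O$.

Since $A_0v=0$,
$$b=\sum_{j=1}^5A_jv\otimes O^{j-1}e_1 ,$$
which takes four products with $O$ to compute. A query consists of six real vectors of length $m$, so it can be answered with 30 products with $O$. Finally, $\hat x=\operatorname{Re}\big((v^*\otimes I)\hat w\big)$ satisfies $\|\hat x-O^\top e_1\|\le\|\hat w-w^*\|$. The algorithm thus estimates $O^\top e_1$ from $\ell=30k+4$ products with $O$.

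We may assume that $\ell<m$, since otherwise the bound is trivial. Condition on the algorithm's randomness. By orthogonalizing, and adding products if needed, we may assume that it multiplies $O$ by orthonormal vectors $u_1,\dots,u_\ell$.

Given the past, $y_i=Ou_i$ is uniform on the unit sphere orthogonal to the earlier answers. Hence $\mathbb E\langle y_i,e_1\rangle^2=1/m$. Given all the answers, the rest of $O$ is a uniformly random isometry and has mean zero. So the conditional mean of $O^\top e_1$ is $\sum_i\langle y_i,e_1\rangle u_i$, whose expected squared norm is $\ell/m$.

The conditional mean minimizes squared error, so
$$\mathbb E\|\hat w-w^*\|^2\ \ge\ 1-\frac\ell m\ =\ 1-\frac{180k+24}p .$$
Some fixed $O$ attains at least this average. ∎

**Corollary 4.4.** Let $(\Sigma,A)$ now denote the $p$-dimensional problem above, and put $B=\gamma^{-1}(I-\Sigma^{-1}A)$. A sampled state has feature $x\sim\mathcal N(0,\Sigma)$ and reward $x^\top\Sigma^{-1}b$. It moves to a state in a second layer with feature $x'=B^\top x$. That state pays $x'^\top w^*$ and terminates.

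This MDP has value function $Q_{w^*}$ and the required $\Sigma$, $A$ and $b$. The output of $Q_w$ at the next state is $x^\top Bw$. One product $Aw$ determines this output on every transition, and the current features and rewards can be generated from $\Sigma$ and $b$. The algorithm can therefore be simulated with $k$ products with $A$, and the proof of Theorem 4.3 applies. ∎
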